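# When Depth Alone Is Optimal: A Solovay–Kitaev Theorem for Smooth Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the approximation error decreases with depth when the hidden layers are fixed in advance and only their number and order can be chosen. Our message is that, for smooth layers, a qualitative form of universality already forces the optimal rate. Suppose that compositions of the layers can imitate affine maps to second order, at an unspecified cost, and that one composition bends a line. Then finitely many of the layers simulate every stable arithmetic program on the state space with logarithmic overhead. Between an input scaling and an affine output layer, and with four spare state coordinates, $k$ such layers approximate every $s$-Hölder function of $d$ variables to order $k^{-s/d}$. This is the limit set by metric entropy, with no logarithmic loss. Least squares with a penalty on depth then attains the exact minimax rates for Hölder and hierarchical regression, without knowing the smoothness or the hierarchy. The results cover every non-affine $C^3$ activation and four residual layers built from a generic pair of vector fields. Universality in the uniform norm alone implies no rate.

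## 1 Introduction

Depth is worth its statistical price only if it lowers the approximation error fast enough. Sonoda, Hashimoto, Ishikawa and Ikeda (2025) described the price independently of the architecture. They fix a class $F$ of hidden layers and bound the estimation error by the metric entropy of the set $B(k,F)$ of compositions of at most $k$ layers. The approximation error has no comparable theory. In their framework its decay is assumed, imported from a particular architecture, or derived for targets that are themselves limits of the layers. This paper determines it for standard target classes and for all finite classes of smooth layers that satisfy one condition, which second-order universality guarantees.

**The model.** The state space is $\mathbb R^m$ and the layers are $C^3$ self-maps of it. A network scales and pads its input, applies a sequence of layers, and reads out an affine function of the state. The layers need not have parameters or inverses, and they do not depend on the target or on the accuracy.

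**Message and evidence.** Layers that are universal to second order are automatically as efficient as counting allows. There are three results.

1. (Section 3.) A stable program of $T$ affine and quadratic instructions is simulated to accuracy $\varepsilon$ by $O(T\log(\Lambda T/\varepsilon))$ layers, where $\Lambda$ measures stability. The layer class affects only the constant.
2. (Section 4.) The error at depth $k$ has exact order $k^{-s/d}$ on Hölder balls and $\exp(-\Theta(k^{1/(d+1)}))$ on balls of analytic functions. For hierarchical targets it depends only on their intrinsic dimensions.
3. (Section 5.) Penalizing depth gives the minimax risk $n^{-2s/(2s+d)}$ and its hierarchical analogue. On Hölder balls, depth of order $n^{d/(2s+d)}$ is necessary and sufficient for this rate.

**Background and position.** Qualitative universality through depth is known in considerable generality. Examples are narrow networks (Kidger and Lyons, 2020), controlled differential equations (Cuchiero et al., 2020; Agrachev and Sarychev, 2022; Li et al., 2023), and invertible networks (Ishikawa et al., 2023). Cai (2024) showed that a finite vocabulary of maps can suffice. We know of no earlier theorem that turns a qualitative hypothesis on arbitrary smooth layers into a sharp rate.

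The model for such a statement is the Solovay–Kitaev theorem: a finite set of quantum gates that generates a dense subgroup approximates every gate with polylogarithmic length (Kitaev, 1997; without inverses, Bouland and Giurgica-Tiron, 2021). Its proof uses commutators in a compact Lie group. Our targets form an infinite-dimensional set, and our proof uses feedback and anisotropic rescaling. Both devices have precedents in dynamics. Quadratic maps arise from rescaling near homoclinic tangencies (Palis and Takens, 1993; Turaev, 2003), and covering conditions on jets underlie the parablenders of Berger (2016).

**Relation to the theory of deep ReLU networks.** Optimal approximation rates are known for particular architectures whose weights are fitted to the target (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Elbrächter et al., 2021). Schmidt-Hieber (2020) obtained the minimax rate for hierarchical regression up to logarithms, and Ou and Bölcskei (2024) removed the logarithms for Lipschitz regression. With unrestricted width, two hidden layers represent every ReLU network (Brunck et al., 2026). We work at the opposite extreme, where width and weights are frozen. We borrow the register viewpoint of Kidger and Lyons, and Yarotsky's idea of storing the fine structure of a function on a cell in one number.

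**Roadmap.** Section 2 states the assumptions, Sections 3–5 state the results, and Section 6 gives examples. The proofs are in Appendices A–D.

## 2 Setting

**Networks.** Let $m\ge2$, and let $F$ be a set of $C^3$ maps $\mathbb R^m\to\mathbb R^m$. A *word* is a finite composition of layers, and $B(k,F)$ is the set of words of length at most $k$. For $d\le m$ and $k\ge1$, let $\mathcal H_k$ consist of the functions
$$x\longmapsto \operatorname{clip}_{[-1,1]}\,h\bigl(w(2^{-j}(x,0))\bigr),\qquad x\in[0,1]^d .$$
Here $w\in B(k,F)$, $j\in\{0,\dots,k\}$, and $h$ is affine with coefficients in $2^{-k}\mathbb Z\cap[-2^k,2^k]$. If $F$ is finite, there is a constant $\kappa$ such that
$$|\mathcal H_k|\le e^{(\kappa-1)k}\qquad(k\ge1).\tag{1}$$

**Target classes.** Put $\operatorname{bias}_k(\mathcal C)=\sup_{f\in\mathcal C}\inf_{g\in\mathcal H_k}\|f-g\|_\infty$. We use three classes on $[0,1]^d$.

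- $\mathcal C^s$ is the unit Hölder ball of order $s>0$. The derivatives of order less than $s$ are bounded, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$.
- $\mathcal A$ consists of the real functions that extend holomorphically, with modulus at most one, to a fixed bounded complex neighborhood of the cube.
- $\mathcal G$ consists of the compositions $g_\nu\circ\dots\circ g_1$, where $g_i:[0,1]^{d_{i-1}}\to[0,1]^{d_i}$, $d_0=d$ and $d_\nu=1$. Each coordinate of $g_i$ depends on at most $t_i$ variables and lies in a fixed Hölder ball of order $s_i$. The effective exponent of $\mathcal G$ is
$$\beta=\min_i\frac{s_i}{t_i}\prod_{j>i}\min(s_j,1).$$

Constants may depend on $F$, $m$ and the target class, and $C$ may change from line to line.

**Standing assumptions.** Let $GL^+$ be the group of $m\times m$ matrices with positive determinant, and let $U$ be an open neighborhood of the origin.

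**Assumption 1 (Affine maps can be imitated).** For all $p,p'\in U$, $L\in GL^+$ and $\delta>0$, some word $g$ satisfies
$$|g(p)-p'|+\|Dg(p)-L\|+\|D^2g(p)\|<\delta .$$

**Assumption 2 (Some word bends a line).** There are a word $g$, a point $p\in U$ and a vector $v$ such that $g(p)\in U$, $Dg(p)\in GL^+$, and the vectors $Dg(p)v$ and $D^2g(p)[v,v]$ are linearly independent.

No bound on word length is assumed. Both assumptions hold if words approximate every orientation-preserving smooth diffeomorphism in $C^2$ on compact sets.

The proofs use only a finite consequence of these assumptions. Write $u=(u',u_m)$. Give homogeneous quadratic maps and forms the supremum norm on the unit ball, and define
$$c(g,p)(u)=\tfrac12Dg(p)^{-1}D^2g(p)[u,u],\qquad (A^*Q)(u)=A^{-1}Q(Au).$$

**Definition.** The class $F$ is *steerable* if there are $r>0$ and a finite set $E$ of words with the following property. Suppose $|p|\le2r$, $\|V-I\|\le\frac12$, $L\in GL^+$ with $\|L\|,\|L^{-1}\|\le2$, and $q$ is a quadratic form on $\mathbb R^{m-1}$ with $\|q\|\le2$. Then some $g\in E$ satisfies
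$$|g(p)|<r,\qquad \|Dg(p)VL^{-1}-I\|<\tfrac12,\qquad \|V^*c(g,p)-q(u')e_m\|<1.\tag{2}$$

**Proposition 1 (Finitely many layers suffice).**

(i) Under Assumptions 1 and 2, some finite subset of $F$ is steerable.

(ii) Property (2) survives sufficiently small $C^2$ perturbations of the words of $E$ on the ball $|p|\le2r$.

(iii) Suppose that every layer has positive Jacobian determinant everywhere, and that Assumption 1 holds with $U=\mathbb R^m$. Then either Assumption 2 holds or every layer is affine.

In the setting of (iii) there is no intermediate behavior: either depth adds nothing to the output layer, or it yields all the rates below. **In Sections 3–5, $F$ is finite and steerable.** The upper bounds on the bias pass to every larger class.

## 3 The cost of an arithmetic instruction is logarithmic

Regard the coordinates of $\mathbb R^m$ as registers. An *instruction* is either an affine map with nonnegative determinant, or a *shear* that adds to one register a quadratic form in the others. A *program* $\Pi=I_T\circ\dots\circ I_1$ is a sequence of instructions. It is *$\Lambda$-stable* on $\Omega\subset\mathbb R^m$, where $\Lambda\ge2$, if the following are bounded by $\Lambda$:

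- the coefficients of its instructions;
- the norms of the states $u_t=I_t(u_{t-1})$ of every run with $u_0\in\Omega$, including $u_0$;
- the norms of the Jacobians $D(I_t\circ\dots\circ I_{i+1})(u_i)$ along these runs.

A *chart of scale $\eta$* is a map $\alpha(u)=p+\eta Vu$ with $|p|\le r$ and $\|V-I\|\le\frac12$.

**Theorem 2 (Simulation).** There is a constant $C$ with the following property. Let $\Pi$ have $T$ instructions and be $\Lambda$-stable on $\Omega$, and let $0<\varepsilon<1$.

(i) For every integer $J\ge C\log(\Lambda T/\varepsilon)$ and every chart $\alpha$ of scale $2^{-J}$, there are a word $w$ of length at most $CTJ$ and a chart $\alpha'$ of the same scale such that
$$\sup_{u\in\Omega}\bigl|\alpha'^{-1}\circ w\circ\alpha(u)-\Pi(u)\bigr|\le\varepsilon .$$

(ii) Suppose that $\Omega=[0,1]^d\times\{0\}$, and that one output register is uniformly within $\varepsilon$ of a function $f$ with $|f|\le1$. Then $f$ is within $3\varepsilon$ of $\mathcal H_k$ for some $k=O(T\log(\Lambda T/\varepsilon))$.

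**Reading the theorem.** The tolerances in (2) are constants, yet the error decays exponentially in the number of layers spent on an instruction. Three observations explain this.

- On a tiny ellipsoid, every layer is almost affine. Its affine error is known and can be absorbed into the next chart.
- On an ellipsoid with axes $(\eta,\dots,\eta,\eta^2)$, every layer acts as a quadratic shear of order one, up to an error $O(\eta)$.
- While the short axis is restored to length $\eta$, the strength of this shear halves at each step. Each step can therefore correct one more binary digit of the total shear.

The theorem also shows that depth is largely preserved under a change of architecture.

**Corollary 3 (Change of architecture).** Let $m\ge2d+2$. Let $f_1,\dots,f_k$ be self-maps of $[0,1]^d$ whose coordinates lie in a fixed multiple of $\mathcal A$. Suppose that every $f_j\circ\dots\circ f_i$ is $\Lambda$-Lipschitz, with $\Lambda\ge2$. Then, for $0<\varepsilon<1$, each coordinate of $f_k\circ\dots\circ f_1$ is within $\varepsilon$ of $\mathcal H_{k'}$ for some $k'=O\bigl(k\log^{d+1}(k\Lambda/\varepsilon)\bigr)$.

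The overhead is polylogarithmic for non-expanding layers. It is always polynomial in $k$, since one may take $\Lambda=C^k$.

## 4 How the bias decays with the depth

**Theorem 4 (Bias laws).** The following hold as $k\to\infty$.

(i) If $m\ge d+4$, then $\operatorname{bias}_k(\mathcal C^s)\asymp k^{-s/d}$ for every $s>0$.

(ii) If $m\ge\max_i(d_{i-1}+d_i)+3$, then $\operatorname{bias}_k(\mathcal G)\lesssim k^{-\beta}$.

(iii) If $m\ge d+3$, then $\log\bigl(1/\operatorname{bias}_k(\mathcal A)\bigr)\asymp k^{1/(d+1)}$.

(iv) If only $m\ge d+1$, then still $k^{-s/d}\lesssim\operatorname{bias}_k(\mathcal C^s)\lesssim(k/\log^3k)^{-s/d}$.

**Reading the theorem.** A network in $\mathcal H_k$ is described by $O(k)$ bits. The lower bounds hold for every approximation scheme with that many bits. Parts (i) and (iii) therefore say that words are an optimal code for these classes, up to a constant factor in length.

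The same layers serve every $s$, although they have only three derivatives. In (i) and (ii), the input scale and the output weights are polynomial in $k$.

Some spare coordinate is necessary in general. If $m=d$ and the layers are diffeomorphisms, a nonconstant $h\circ w$ has no critical point, so it cannot approximate a small bump arbitrarily well.

## 5 Balancing the bias against the estimation error

Observe $Y_i=f_0(X_i)+\xi_i$ for $i\le n$, where $|f_0|\le1$. The $X_i$ are i.i.d. with an arbitrary law $P$ on $[0,1]^d$, and the $\xi_i$ are independent standard Gaussians, independent of the $X_i$. Choose the depth and the network together:
$$(\hat k,\hat f)\in\operatorname*{argmin}_{k\ge1,\ f\in\mathcal H_k}\ \sum_{i=1}^n(Y_i-f(X_i))^2+8\kappa k .$$

**Theorem 5 (Minimax rates and the optimal depth).**

(i) With norms in $L^2(P)$,
$$\mathbb E\|\hat f-f_0\|^2+\frac{16\kappa\,\mathbb E\hat k}{n}\le\inf_{k\ge1,\ f\in\mathcal H_k}\Bigl\{4\|f-f_0\|^2+\frac{32\kappa k}{n}\Bigr\}.$$

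(ii) Suppose that $m$ is as in Theorem 4(ii). Uniformly over $f_0\in\mathcal G$,
$$\mathbb E\|\hat f-f_0\|^2\lesssim n^{-2\beta/(2\beta+1)},\qquad \mathbb E\hat k\lesssim n^{1/(2\beta+1)}.$$
If $m\ge d+4$, the same holds over $\mathcal C^s$ with $\beta=s/d$.

(iii) If $P$ is uniform, every estimator with values in $\mathcal H_k$ has worst-case risk $\gtrsim k^{-2s/d}$ over $\mathcal C^s$.

For uniform $P$, the rate in (ii) is the minimax rate over all estimators. This is due to Stone (1982) for Hölder balls. For hierarchical classes of sufficiently large radius with $t_i\le\min(d_0,\dots,d_{i-1})$, it is due to Schmidt-Hieber (2020, Theorem 3). The estimator uses neither the smoothness nor the hierarchy. By (iii), networks of depth $o(n^{d/(2s+d)})$ miss the minimax rate however they are trained.

In the terminology of Sonoda et al., every finite steerable class is in the PP regime on Hölder targets, with exponents $\beta=s/d$ and $\gamma=1$. Their balancing depth, defined as the minimizer of an upper bound, is here the necessary order of depth.

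## 6 Using the results

To apply the theorems, one checks a statement about two derivatives at one point at a time. Rates need not be proved again for each architecture.

**Example 1 (Any smooth activation).** Let $\sigma\in C^3(\mathbb R)$ be non-affine, such as tanh, GELU or SiLU. Let $F$ consist of the width-$m$ layers $u\mapsto W'\sigma(Wu+b)+b'$. Since $(\sigma')^2$ is not constant, there is a point $t_0$ with $\sigma'(t_0)\sigma''(t_0)\ne0$. The layers
$$u\longmapsto p'+L\,\frac{\sigma(t_0+\delta(u-p))-\sigma(t_0)}{\delta\,\sigma'(t_0)}$$
verify Assumption 1 as $\delta\to0$. Any one of them verifies Assumption 2 with $v=e_1-e_2$. By Proposition 1, a fixed finite list of these layers, with dyadic weights, has all the rates above.

**Example 2 (Four generic residual layers).** Consider smooth vector fields on $\mathbb R^m$ that are bounded together with all their derivatives. For an open dense set of pairs $(X,Y)$, and every sufficiently small fixed $\tau>0$, the four layers
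$$u\mapsto u\pm\tau X(u),\qquad u\mapsto u\pm\tau Y(u)$$
form a steerable class (Appendix A.2).

**Example 3 (Uniform universality is not enough).** Let $\frac12\ge\delta_k\downarrow0$ be arbitrary. There are three $C^\infty$ layers whose words approximate every continuous self-map of $\mathbb R^m$ uniformly on compact sets, while one fixed quadratic polynomial stays at distance $\gtrsim\delta_k$ from $\mathcal H_k$ (Appendix A.3).

## 7 Conclusion

For smooth layers, second-order universality determines both sides of the depth trade-off. Finitely many layers suffice, each additional layer costs a bounded amount of entropy, and the bias decreases as fast as this entropy allows. The architecture affects the constants but not the rate or the order of the optimal depth.

The results have three limitations. They use curvature, so they do not cover piecewise linear layers. They rescale the input and the output, and we do not know whether both rescalings can be removed in general. Finally, the estimator is a global minimizer, and we make no claim about gradient training.

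## Guide to the appendix

Appendix A proves Proposition 1 and verifies Examples 2 and 3. Appendix B proves Theorem 2. Appendix C constructs the programs behind Theorem 4 and Corollary 3. Appendix D proves Theorem 5.

## A Steerable classes

### A.1 Proof of Proposition 1

(i) For $p,p'\in U$, let $\mathcal J(p,p')$ be the set of pairs $(L,Q)$, with $L\in GL^+$, that are limits of $(Dg(p),c(g,p))$ along words with $g(p)\to p'$. The chain rule gives
$$c(h\circ g,p)=c(g,p)+Dg(p)^*c(h,g(p)).$$
Hence $(L,Q)\in\mathcal J(p,p')$ and $(L',Q')\in\mathcal J(p',p'')$ imply $(L'L,Q+L^*Q')\in\mathcal J(p,p'')$. To see this, fix the outer word first, and then choose the inner word accurately enough.

By Assumption 1, every $(L,0)$ belongs to every $\mathcal J(p,p')$. Composing with such pairs shows that $\mathcal J(p,p')=GL^+\times\Sigma$ for a single closed set $\Sigma$. This set is closed under addition and under every $L^*$. Since $(tI)^*Q=tQ$, it is a convex cone.

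*The cone is a subspace.* For $Q\in\Sigma$, the Haar average $\bar Q=\int_{SO(m)}R^*Q\,dR$ commutes with rotations. Rotation by $\pi$ in a plane containing $u$ and $\bar Q(u)$ gives $\bar Q(u)=\bar Q(-u)=-\bar Q(u)$, so $\bar Q=0$. For every neighborhood $O$ of the identity in $SO(m)$ we therefore have
$$-\int_OR^*Q\,dR=\int_{O^c}R^*Q\,dR\in\Sigma .$$
Normalizing and shrinking $O$ gives $-Q\in\Sigma$.

*The subspace contains the shears.* Assumption 2 gives $Q\in\Sigma$ with $v$ and $Q(v)$ independent. After a change of basis in $GL^+$, we may assume $Q(e_1)=\pm e_m$. Then
$$\operatorname{diag}(t,t^2,\dots,t^2)^*Q\longrightarrow\pm u_1^2e_m\qquad(t\downarrow0).$$
Rotating the first $m-1$ coordinates and taking linear combinations gives $q(u')e_m\in\Sigma$ for every quadratic form $q$.

Choose $r$ so that the ball $|p|\le2r$ lies in $U$. For each admissible $(p,V,L,q)$, the pair $\bigl(LV^{-1},(V^{-1})^*(qe_m)\bigr)$ belongs to $\mathcal J(p,0)$, so some word satisfies (2). The same word works for nearby parameters, because the inequalities are strict. The parameter set is compact, so finitely many words suffice. They involve finitely many layers.

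(ii) By the same compactness, (2) holds with a uniform margin.

(iii) Suppose that Assumption 2 fails, and let $g$ be a layer. Then $Q=c(g,p)$ satisfies $v_iQ_j(v)=v_jQ_i(v)$ for all $v$. Hence $Q(v)=\ell(v)v$ for a linear form $\ell$, whose coefficients $\ell_i$ are $C^1$ in $p$. That is,
$$\partial_i\partial_jg=\ell_i\,\partial_jg+\ell_j\,\partial_ig .$$
For $j\ne i$, compare the coefficients of $\partial_jg$ in $\partial_j(\partial_i\partial_ig)=\partial_i(\partial_i\partial_jg)$. This gives $\partial_i\ell_i=\ell_i^2$. The only solution of $y'=y^2$ on the whole line is zero. Thus $\ell=0$ and $g$ is affine. ∎

### A.2 Generic residual layers

We first show that, generically, the iterated Lie brackets of $X$ and $Y$ span all 2-jets of vector fields at the origin. Take a pair that near the origin equals
$$X=\sum_i\lambda_iu_i\partial_i,\qquad Y=(1+|u|^2)\sum_i\partial_i,$$
with rationally independent $\lambda_i$. The summands $\partial_i$ and $u_j^2\partial_i$ of $Y$ are eigenvectors of $[X,\cdot]$, with distinct eigenvalues $-\lambda_i$ and $2\lambda_j-\lambda_i$. Each therefore belongs to the generated Lie algebra. The identities
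$$[\partial_j,u_j^2\partial_i]=2u_j\partial_i,\qquad [u_l\partial_j,u_j^2\partial_i]=2u_lu_j\partial_i-\delta_{il}u_j^2\partial_j$$
then give all fields of degree at most two.

So some determinant formed from 2-jets of brackets is a nonzero polynomial in finitely many derivatives of $X$ and $Y$ at the origin. It is nonzero on an open dense set of pairs. For each such pair, the spanning property holds throughout a ball $U$ about the origin.

Consider the connected manifold of 2-jets at $0$ of maps $\phi$ with $\phi(0)\in U$ and $D\phi(0)\in GL^+$. Flows act on it locally by composition, and this lift preserves brackets. The lift of a field $Z$ has value $j^2(Z\circ\phi)$ at $j^2\phi$. Hence the lifted brackets span every tangent space. By the Chow–Rashevskii theorem, any two jets are joined by finitely many flows of $\pm X$ and $\pm Y$.

The class of these flow maps thus satisfies Assumptions 1 and 2, and has a finite set $E$ as in (2). Euler's scheme converges in $C^2$ on compact sets. For all small $\tau$, each word of $E$ is therefore $C^2$-close to a word in the four layers, and Proposition 1(ii) applies. ∎

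### A.3 A universal class with arbitrarily slow rates

Let $S(u)=u+e_1$. Let $P_1,P_2,\dots$ list the polynomial self-maps with rational coefficients, each infinitely often. Choose a smooth $g_0$ that equals $S^{4^i}P_iS^{-4^i}$ on the ball of radius $i$ about $4^ie_1$. Choose a smooth $\psi:\mathbb R\to\mathbb R$ that is constant on $[l,l+\delta_{|l|}]$ for every integer $l$, and satisfies $\psi(t)-t\to0$ at infinity. Put
$$g(u)=g_0(\psi(u_1),u_2,\dots,u_m),\qquad F=\{S,S^{-1},g\}.$$
The words $S^{-4^i}gS^{4^i}$ are dense for uniform convergence on compact sets.

A word of length at most $k$ that contains $g$ starts with some $S^l$, $|l|\le k$, followed by $g$. The resulting network is independent of $x_1$ for $x_1\in[0,\delta_k]$. Its distance from $(x_1+x_1^2)/4$ is therefore at least $\delta_k/8$. Words without $g$ give clipped affine functions, whose distance from this polynomial is bounded below. ∎

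## B The simulation theorem

Call a shear *standard* if it has the form $u_m\leftarrow u_m+q(u')$ with $\|q\|\le1$.

### B.1 One instruction

**Lemma 6.** There is a constant $C$ with the following property. Let $R\ge2$, let $J\ge C\log R$ be an integer, and let $\alpha$ be a chart of scale $\eta=2^{-J}$. Let $\Phi$ be a standard shear, or an affine instruction $u\mapsto Au+b$ with $\|A\|,|b|\le R$. Then there are a word $w$ of length at most $CJ$ and a chart $\alpha'$ of scale $\eta$ such that
$$|\alpha'^{-1}\circ w\circ\alpha(u)-\Phi(u)|\le1/R\qquad(|u|\le R).$$

*Proof.* Write the state as $p+VMu$, with $|p|\le2r$, $\|V-I\|\le\frac12$ and $M\in GL^+$. Call $M$ the *shape* and $u$ the *logical state*.

A *step* with *request* $(L,q)$ applies the word $g\in E$ given by (2), and sets
$$p'=g(p),\qquad V'=Dg(p)VL^{-1},\qquad M'=LM,\qquad Q=V^*c(g,p).$$
Then $|p'|<r$, $\|V'-I\|<\frac12$ and $\|Q-qe_m\|<1$. The choice of $g$ does not depend on $u$. Since $E$ is finite and $\|(Dg(p)V)^{-1}\|\le4$, Taylor's theorem gives, for $|Mu|\le1$,
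$$g(p+VMu)=p'+V'M'\bigl(u+M^{-1}Q(Mu)+e\bigr),\qquad |e|\le C\|M^{-1}\|\,|Mu|^3.\tag{3}$$
Below, $\eta$ is at most a large negative power of $R$. The stated bounds on the logical state, and the condition $|Mu|\le1$, then hold at every step by induction.

*Affine instructions.* Raise every singular value of $A$ that is smaller than $R^{-3}$ to $R^{-3}$. Since $\det A\ge0$, the result $\tilde A$ can be taken in $GL^+$. This changes $\Phi(u)$ by at most $R^{-2}$. With $v=\tilde Au+b$, we have the exact identity
$$p+\eta Vu=\tilde p+V(\eta\tilde A^{-1})v,\qquad \tilde p=p-\eta V\tilde A^{-1}b .$$
Here $|\tilde p|\le r+2\eta R^4\le2r$. So the logical state is already $v$, and it remains to restore the shape from $\eta\tilde A^{-1}$ to $\eta I$.

Write $\tilde A^{-1}=OS$, with $O$ a rotation and $S$ positive definite. One step removes $O$. Then $O(\log R)$ steps, with $L$ a fractional power of $S^{-1}$, remove $S$. All these steps request $q=0$. Throughout, $\|M\|\le\eta R^3$, $\|M^{-1}\|\le R/\eta$, and the logical state has norm at most $3R^2$. By (3), each step moves the logical state by at most $C\eta R^{11}$.

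*Standard shears.* Use the shapes $M_j=\eta\operatorname{diag}(1,\dots,1,2^{-j})$ for $0\le j\le J$. The first $m-1$ coordinates of $M_j^{-1}Q(M_ju)$ are $O(\eta|u|^2)$. The last one is
$$2^{j-J}Q_m(u',2^{-j}u_m)=2^{j-J}Q_m(u',0)+O(\eta|u|^2).$$
The remainder in (3) is $O(2^j\eta^2|u|^3)=O(\eta|u|^3)$. Hence a step taken from shape $M_j$ acts as
$$u\longmapsto u+2^{j-J}\tilde q(u')e_m+O\bigl(\eta(1+|u|)^3\bigr),\tag{4}$$
where $\tilde q=Q_m(\cdot,0)$ is within distance $1$ of the requested form.

First go from $M_0$ to $M_J$ in $J$ steps, always requesting the zero form. The forms $2^{j-J}\tilde q$ collected on the way have total norm less than $1$. Let $\rho_J$ be the desired form minus their sum, so that $\|\rho_J\|\le2$.

Now return to $M_0$. At shape $M_j$, for $j=J,\dots,1$, request $2^{J-j}\rho_j$ and put $\rho_{j-1}=\rho_j-2^{j-J}\tilde q$. Then $\|\rho_{j-1}\|<2^{j-J}$. So the next request again has norm at most $2$, and finally $\|\rho_0\|\le2\eta$.

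Shears along $e_m$ compose by adding their forms. The main terms in (4) therefore compose to $\Phi$, up to $2\eta R^2$. During the $2J$ steps we have $|u'|\le2R$ and $|u|\le CR^2$. The error terms in (4) sum to at most $CJ\eta R^6$, and later shears amplify them by at most $CR$.

In both cases the total error is at most $R^{-2}+CJ2^{-J}R^{11}$. This is at most $1/R$ when $J/\log R$ is large enough. Each step uses a bounded number of layers, and the final triple $(p,V,\eta I)$ is a chart. ∎

### B.2 Concatenation

**Lemma 7.** Let $u_t=\Phi_t(u_{t-1})$ for $t\le T$, and let $\Lambda\ge2$. Suppose that $\|D^2\Phi_t\|\le\Lambda$ within distance $1/\Lambda$ of $u_{t-1}$, and that the Jacobians of all consecutive compositions along this run have norm at most $\Lambda$. Let $\tilde u_0=u_0$. Suppose that
$$|\tilde u_t-\Phi_t(\tilde u_{t-1})|\le\delta\le(4\Lambda^3T^2)^{-1}$$
whenever $|\tilde u_{t-1}-u_{t-1}|\le1/\Lambda$. Then $|\tilde u_t-u_t|\le2\Lambda T\delta$ for all $t$.

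*Proof.* Put $\Delta_t=\tilde u_t-u_t$, and assume the claim before time $t$. For $i\le t$ we have $\Delta_i=D\Phi_i(u_{i-1})\Delta_{i-1}+e_i$, where $|e_i|\le\delta+\Lambda(2\Lambda T\delta)^2\le2\delta$. Solving this linear recursion gives $|\Delta_t|\le\Lambda\sum_{i\le t}|e_i|\le2\Lambda T\delta$. ∎

*Proof of Theorem 2.* Every shear is conjugate to a standard one by a rotation and a scaling of one coordinate. Making these conjugations explicit multiplies $T$ by at most three and replaces $\Lambda$ by $\Lambda^{O(1)}$.

Apply Lemma 6 with $R=(\Lambda T/\varepsilon)^{C}$ to each instruction in turn, starting in the chart where the previous one ended. Lemma 7 with $\delta=1/R$ gives (i).

For (ii), take $\alpha(u)=2^{-J}u$ with the smallest permitted $J$, and let $h$ be the relevant coordinate of $\alpha'^{-1}$. Its coefficients are $O(2^J)$. The final states are bounded by a constant, so rounding the coefficients changes the output by $O(2^{-k})$. This is at most $\varepsilon$ for a suitable $k=O(TJ)$. Clipping does not increase the error. ∎

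## C The bias laws

Fix a large parameter $N$ and an arbitrary constant $A>0$. Call a program *tame* if it is $N^{O(1)}$-stable on the states from which it is started. By Theorem 2, a tame program of polynomial length costs $O(\log N)$ layers per instruction at accuracy $N^{-A}$.

We use two closure properties.

- A concatenation of boundedly many tame programs is tame.
- Consider polynomially many uniformly tame blocks. Suppose each block overwrites its scratch registers before use, adds a function of read-only registers to a common accumulator, and clears the scratch registers. Their concatenation is tame. Indeed, the derivatives of the added functions simply add over complete blocks, and any segment contains at most two incomplete blocks.

The accumulator is called $z$, and the scratch registers are $t,a,b$. Write $\mathsf T_i$ for the Chebyshev polynomials.

### C.1 Cosines and tables

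**Lemma 8.** (i) Let $\theta$ be an affine function of the registers other than $a,b$, with coefficients and values $N^{O(1)}$. A tame program of $O(\log N)$ instructions, changing only $a$ and $b$, puts in $a$ a number of $[-1,1]$ within $N^{-A}$ of $\cos\theta$.

(ii) Let $K=N^{O(1)}$, and prescribe values in $[-1,1]$ at the nodes $\cos(\pi(i+\frac12)/K)$, $0\le i<K$. The interpolating polynomial $P$ of degree less than $K$ is $2K^3$-Lipschitz on $[-1,1]$. A tame program of $O(K)$ instructions, changing only $t,a,b$, performs $t\leftarrow P(t)$ for $t\in[-1,1]$.

*Proof.* (i) Set $(a,b)\leftarrow(2^{-\ell}\theta,0)$. Repeat $\ell\ge2$ times the two instructions $b\leftarrow b+2a^2$ and $(a,b)\leftarrow(b-1,0)$. If $2^\ell\ge|\theta|$, the result is
$$\mathsf T_{2^\ell}(2^{-\ell}\theta)=\cos\bigl(2^\ell\arcsin(2^{-\ell}\theta)\bigr)=\cos\theta+O(4^{-\ell}|\theta|^3).\tag{5}$$
The iterates stay in $[-1,1]$, so each iteration multiplies Jacobians by at most a constant. Take $\ell=O(\log N)$.

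(ii) The discrete cosine transform gives $P=\sum_{i<K}c_i\mathsf T_i$ with $|c_i|\le2$. The Lipschitz bound follows from $|\mathsf T_i'|\le i^2$.

Use Clenshaw's recurrence. Start from $a=b=0$, apply
$$(a,b)\leftarrow(2ta-b+c_i,\ a)\qquad(i=K-1,\dots,1),$$
and finish with $(t,a,b)\leftarrow(ta-b+c_0,0,0)$. Each update is a shear on $b$ followed by an affine instruction.

For $|t|\le1$, the entries of $\left(\begin{smallmatrix}2t&-1\\1&0\end{smallmatrix}\right)^i$ are, up to sign, Chebyshev polynomials of the second kind, and are bounded by $i+1$. Hence the states are $O(K^2)$. The derivatives of any segment are $O(K)$ with respect to $(a,b)$ and $O(K^4)$ with respect to $t$. ∎

For $y\in\mathbb R^d$, let $[y]$ be a nearest integer point and put $\{y\}=y-[y]$. Set $\gamma=1/(4d+4)$. A *decoder* is a smooth function $\Psi(y,t)$ such that:

- it is $1$-periodic in each $y_i$ and $2\pi$-periodic in $t$;
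- it vanishes unless $\|\{y\}\|_\infty\le\frac14$;
- $\|\Psi\|_{C^l}\le C_lN^{\gamma l}$ for every $l\ge0$.

**Lemma 9 (Lookup).** Let $\mu\le N$ be a positive integer, let $\rho\in[0,\frac34]^d$, and put $y=\mu x-\rho$ for $x\in[0,1]^d$. Let $\Psi$ be a decoder, and let $\theta_j\in[-1,1]$ for $j\in\{-1,\dots,\mu\}^d$. A tame program of $O(\mu^d+\sqrt N\log N)$ instructions adds $\Psi(y,\theta_{[y]})$ to $z$, with error $O(N^{-A})$. It preserves $x$ and uses only $t,a,b$ as scratch registers.

*Proof.* Put $K=(\mu+2)^d$. The affine function $\iota(j)=\sum_{i=1}^d(j_i+1)(\mu+2)^{i-1}$ numbers the indices $j$ from $0$ to $K-1$. Fix a smooth $1$-periodic function $\varsigma$ with $\varsigma(v)=v$ for $|v|\le\frac14$, and apply it coordinatewise. Then $y-\varsigma(y)=[y]$ whenever $\|\{y\}\|_\infty\le\frac14$. The program has three stages.

1. Put $\pi\bigl(\iota(y-\varsigma(y))+\frac12\bigr)/K$ in $t$. To do so, truncate the Fourier series of $\varsigma$ to $O(\sqrt N)$ terms and add them using Lemma 8(i). The truncation error decays faster than any power of $N$.
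2. Perform $t\leftarrow\cos t$ and then $t\leftarrow P(t)$, where $P$ takes the value $\theta_j$ at node number $\iota(j)$.
3. Add to $z$ the Fourier series of $\Psi(y,t)$, truncated to indices of size at most $N^{2\gamma}$. It has $O(\sqrt N)$ terms. For every $l>d+1$, its uniform error is at most $C_lN^{\gamma l}N^{-2\gamma(l-d-1)}=C_lN^{1/2-\gamma l}$.

Suppose $\|\{y\}\|_\infty\le\frac14$. After stage 2, $t$ equals $\theta_{[y]}$ up to any prescribed negative power of $N$, because $P$ is $2K^3$-Lipschitz. The claim follows because $\Psi$ is $O(N^\gamma)$-Lipschitz. For all other $y$, the decoder vanishes whatever the value of $t$. The two closure properties give tameness. ∎

### C.2 Hölder and hierarchical targets

*Upper bound in Theorem 4(i).* Extend $f\in\mathcal C^s$ to $\mathbb R^d$ with bounded Hölder norm, and put $\mu=\lceil(N/\log N)^{1/d}\rceil$. Choose a smooth $\chi$ supported in $[-\frac14,\frac14]^d$ whose translates by $\frac14\mathbb Z^d$ sum to one. Then
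$$f(x)=\sum_{\rho\in\{0,1/4,1/2,3/4\}^d}\chi(\{\mu x-\rho\})\,f(x).$$
It suffices to treat one $\rho$. Taylor expansion at $x_j=(j+\rho)/\mu$ gives
$$f(x_j+v/\mu)=\sum_{|\alpha|<s}a_{\alpha,j}v^\alpha+\mu^{-s}r_j(v),\qquad v\in[-\tfrac12,\tfrac12]^d .$$
The $a_{\alpha,j}$ are bounded, and the $r_j$ lie in a Hölder ball of fixed radius.

Each Taylor term, multiplied by $\chi$, is one lookup. Its decoder is $C\chi(\{y\})\{y\}^\alpha\sin t$ and its table is $\theta_j=\arcsin(a_{\alpha,j}/C)$, with $C$ large.

The remainders are stored in a codebook. A Hölder ball has a $\delta$-net of size $\exp(O(\delta^{-d/s}))$ (Kolmogorov and Tikhomirov, 1959). Take $\delta=C(\log N)^{-s/d}$, with $C$ so large that the net has $W\le N^\gamma$ elements. Mollify them at scale $\delta^{1/\min(s,1)}$. This gives smooth functions $\phi_1,\dots,\phi_W$ that form an $O(\delta)$-net on the support of $\chi$. Their derivatives of order $l$ are at most $C_l(\log N)^{O(l)}$.

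Let $\zeta$ be a smooth bump supported in $(-\frac12,\frac12)$ with $\zeta(0)=1$. For $|t|\le\pi$, put
$$\Psi(y,t)=\mu^{-s}\chi(\{y\})\sum_{i=1}^W\phi_i(\{y\})\,\zeta(Wt-i),$$
and extend periodically in $t$. This is a decoder. Set $\theta_j=i/W$, where $\phi_i$ is within $O(\delta)$ of $r_j$. One more lookup then adds the remainder term with error $O(\mu^{-s}\delta)=O(N^{-s/d})$.

There are boundedly many lookups. With $A\ge s/d$, we obtain a tame program on $d+4$ registers, with $O(N/\log N)$ instructions and error $O(N^{-s/d})$. By Theorem 2 its depth is $O(N)$. ∎

*Proof of Theorem 4(ii).* Extend each coordinate of $g_i$ to $\mathbb R^{t_i}$. After an affine rescaling, the preceding program approximates it on $[-1,2]^{t_i}$ with error $O(N^{-s_i/t_i})$. Compute all coordinates of $g_i$ into $d_i$ accumulators, move them to the front, and clear the other registers. This uses $d_{i-1}+d_i+3$ registers.

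The error after stage $i$ satisfies
$$e_i\le Ce_{i-1}^{\min(s_i,1)}+CN^{-s_i/t_i},\qquad e_0=0 .$$
For large $N$ all intermediate values therefore stay in $[-1,2]$, and $e_\nu=O(N^{-\beta})$. The concatenation is tame and has $O(N/\log N)$ instructions, so its depth is $O(N)$. ∎

### C.3 Analytic targets

*Upper bound in Theorem 4(iii).* By Bernstein's theorem, $f\in\mathcal A$ is within $Ce^{-c\mu}$ of a polynomial of degree at most $\mu$ in each variable. Its monomial coefficients are at most $C^\mu$.

The update $a\leftarrow x_ia+c$ takes two instructions, namely $b\leftarrow b+x_ia$ and $(a,b)\leftarrow(b+c,0)$. For each monomial in $x_2,\dots,x_d$, evaluate its coefficient, a polynomial in $x_1$, by Horner's rule. Multiply by the monomial and add the result to $z$.

This gives $(\mu+1)^{d-1}$ blocks of $O(\mu)$ instructions on $d+3$ registers. The program is $C^\mu$-stable, by the second closure property with $N=e^\mu$. Theorem 2 gives error $O(e^{-c\mu})$ at depth $O(\mu^{d+1})$. ∎

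*Proof of Corollary 3.* Put $\delta=(\varepsilon/(k\Lambda))^C$ and $\mu=O(\log(1/\delta))$. On a fixed, slightly enlarged cube, the preceding program computes the $d$ coordinates of $f_i$ within $\delta$. Let it start by clearing the spare registers, and finish by moving the results to the front and clearing the rest. It uses $2d+2$ registers.

Apply Theorem 2(i) to these $k$ programs in turn, with accuracy $\delta$ and a common $J=O(\mu)$. In chart coordinates, each stage is within $O(\delta)$ of $u\mapsto(f_i(u_1,\dots,u_d),0)$. Lemma 7, applied to these maps, bounds the total error by $\varepsilon/2$. The length is $O(k\mu^{d+1})$, and the output layer is rounded as in Theorem 2(ii). ∎

### C.4 One spare coordinate

*Upper bound in Theorem 4(iv).* Apply Jackson's theorem to a periodic extension of $f$. Up to an additive constant and an error $O(N^{-s/d})$, $f$ is a sum $g$ of $S=O(N)$ terms $c\sin(\omega\cdot x+\varphi)$, with $|c|\le C$ and $1\le|\omega|\le CN$.

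Fix a term. After negating $c,\omega,\varphi$ if necessary, an orientation-preserving affine change of the $x$-coordinates makes $t=\omega\cdot x+\varphi$ one of them. Let $z$ be the spare coordinate, and define
$$H(t,z)=(2t^2-1+z,\,-\delta t),\qquad G(t,z)=H^{\ell}(2^{-\ell}t,z).$$
Both $H$ and $H^{-1}$ take two instructions. The Jacobian determinant of $G$ is the constant $\Delta=(\delta/2)^\ell$.

When $\delta=0$, the first component $G_1(t,0)$ is the function (5). Its derivative is $-\sin t+O(N^{-A})$ for a suitable $\ell=O(\log N)$. A perturbation and its $t$-derivative grow by at most $C^\ell$ over the iterations. Hence, for $\delta=N^{-C}$ with $C$ large, the iterates stay bounded and
$$\partial_tG_1(t,0)=-\sin t+O(N^{-A}).$$

Consider the block $\Theta(u)=G^{-1}\bigl(G(u)-\tau c\Delta e_z\bigr)$, conjugated back to the original coordinates. It has $O(\log N)$ instructions with coefficients $N^{O(1)}$. For $\tau=0$ it retraces a polynomially bounded orbit and is the identity. So there is $\Lambda=\exp(O(\log^2N))$ that bounds its states and the first two derivatives, in $(u,\tau)$, of all its segments. This holds whenever $|\tau|\le1/\Lambda$ and $u$ is within $1/\Lambda$ of $[0,1]^d\times\{0\}$. There,
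$$\Theta(u)=u+\tau\,\Xi(u)+O(\Lambda\tau^2),\qquad D\Theta=I+O(\Lambda\tau),$$
where $\Xi$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz. In the coordinates $(t,z)$,
$$\Xi=-c\Delta\,DG^{-1}e_z=c\,(\partial_zG_1,\,-\partial_tG_1).$$
Its $z$-component at $z=0$ is $c\sin t+O(N^{-A})$.

Run all $S$ blocks from $(x,0)$, with $\tau=(\Lambda N)^{-C}$. The state moves by $O(S\Lambda\tau)$ in total, and the final value of $z$ is
$$\tau\bigl(g(x)+O(SN^{-A})\bigr)+O(S^2\Lambda^2\tau^2).$$
Divide by $\tau$ and restore the additive constant. For large $A$ and $C$, the error is $O(N^{-s/d})$.

Products of complete blocks have Jacobian norm at most $2$. The program is therefore $\exp(O(\log^2N))$-stable. It has $O(N\log N)$ instructions, so Theorem 2 gives depth $O(N\log^3N)$. ∎

### C.5 Lower bounds

Place $\mu^d$ disjoint smooth bumps of width $1/\mu$ and height $c\mu^{-s}$ in the cube. By the Varshamov–Gilbert bound, their signed sums contain $e^{c\mu^d}$ elements of $\mathcal C^s$ at mutual $L^2(dx)$ distance $\gtrsim\mu^{-s}$. Take $\mu^d$ to be a large multiple of $k$. By (1), these functions outnumber $\mathcal H_k$, so
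$$\sup_{f\in\mathcal C^s}\ \inf_{g\in\mathcal H_k}\|f-g\|_{L^2(dx)}\gtrsim k^{-s/d}.\tag{6}$$
This gives the lower bounds in (i) and (iv).

For (iii), take $C$ large. Polynomials of coordinate degree at most $\mu$, with coefficients in $C^{-2\mu}\mathbb Z\cap[-C^{-\mu},C^{-\mu}]$, belong to $\mathcal A$. Distinct ones are at uniform distance at least $C^{-3\mu}$, because the coefficients of such a polynomial are at most $C^\mu$ times its supremum on the cube. There are at least $C^{\mu^{d+1}}$ of them. Take $\mu^{d+1}$ to be a large multiple of $k$ and use (1). ∎

## D The statistical bounds

Part (i) of Theorem 5 is the standard complexity-regularization argument (Barron, 1991), which we include for completeness.

For $f\in\mathcal H_k$, put $\Delta=f-f_0$ and
$$Z_i(f)=(Y_i-f(X_i))^2-\xi_i^2=\Delta(X_i)^2-2\xi_i\Delta(X_i).$$
Since $|\Delta|\le2$,
$$\mathbb E e^{-Z_i(f)/4}=\mathbb E e^{-\Delta(X_i)^2/8}\le1-\|\Delta\|^2/16\le e^{-\|\Delta\|^2/16}.$$
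By (1), it follows that
$$\mathbb E\sum_{k\ge1}\sum_{f\in\mathcal H_k}\exp\Bigl(\frac n{16}\|f-f_0\|^2-\frac14\sum_iZ_i(f)-\kappa k\Bigr)\le\sum_{k\ge1}e^{-k}\le1 .$$
Keep only the term $(\hat k,\hat f)$ and apply Jensen's inequality. Together with the definition of the estimator, this gives, for every fixed $k$ and $f\in\mathcal H_k$,
$$\frac n{16}\,\mathbb E\|\hat f-f_0\|^2+\kappa\,\mathbb E\hat k\le\mathbb E\Bigl[\frac14\sum_iZ_i(\hat f)+2\kappa\hat k\Bigr]\le\frac n4\|f-f_0\|^2+2\kappa k .$$
This proves (i). Part (ii) follows from Theorem 4 with $k=\lceil n^{1/(2\beta+1)}\rceil$. Part (iii) follows from (6). ∎
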